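\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\db}{\bar\partial}
\newcommand{\dd}{{\rm d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spec}{spec}

\begin{document}
\title{\bf Bulk universality in total variation for deformed GinUEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the deformed complex Ginibre ensemble with an arbitrary bounded mean matrix, at a fixed time $\tau$ and near a point well inside the bulk. We prove that, in a disc containing $N^{1/2-\varepsilon}$ eigenvalues, the spectrum is close in total variation to an explicit determinantal process. If the mean is within $\sqrt\tau/200$ of a scalar matrix, the same holds for $N^{1-\varepsilon}$ eigenvalues. This gives the exact range of bulk universality: where the gradient of the density stays away from zero, the total variation distance to the Ginibre process tends to zero if and only if the disc contains $o(N^{1/3})$ eigenvalues.
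\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}
We study the following model.

\begin{definition}
Let $G$ be an $N\times N$ matrix with independent centred complex Gaussian entries of variance $1/N$. The deformed GinUE with deterministic mean $A$ and time $\tau>0$ is $X=A+\sqrt\tau\,G$. Its eigenvalue point process is denoted by $\Xi_N$.
\end{definition}

For $A=0$ the eigenvalues are determinantal \cite{Gi}. Their bulk limit is the Ginibre process, with kernel $\pi^{-1}e^{z\bar w-(|z|^2+|w|^2)/2}$. For general $A$ no determinantal formula is available. Zhang \cite{Z24} treated normal means with finitely many distinct eigenvalues. That paper shows that each rescaled bulk correlation function converges to the Ginibre one on compact sets, with error $O(N^{-1/2})$. Maltsev and Osman \cite{MO} proved convergence under resolvent conditions on $A$; see also \cite{ASS} for the two-point function and \cite{Os} for very short times. For Gaussian-divisible i.i.d.\ matrices, Cipolloni, Erd\H os and Kolupaiev \cite{CEK} recently extended the estimates on the first two correlation functions to discs of radius $N^{-1/2+d}$, with $d>0$ small.

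All these results concern correlation functions of fixed order. We ask how far they can be pushed: how many eigenvalues can be observed jointly before the deformation is detected? Recovering a joint law from correlation functions by inclusion--exclusion loses a factor exponential in the number of points. We therefore use a different method, based on the Pauli principle. It couples polynomially many eigenvalues exactly with a determinantal process, and the answer follows from this coupling.

\subsection{Main results}
Write $\tr=N^{-1}\Tr$ and let $\|\cdot\|$ be the operator norm. For $z\in\C$ put $B=A-z$, and let $t_0(z)$ be the positive solution, when there is one, of $\tau\tr(B^*B+t_0)^{-1}=1$. Throughout, $\tau,c_0,C_0>0$ are fixed. The mean $A$ and the point $z_0$ may depend on $N$, subject to
\begin{equation}\label{bulk}
\|A-z_0\|\le C_0,\qquad t_0(z_0)\ge c_0 .
\end{equation}
By the implicit function theorem, on a disc about $z_0$ of radius independent of $N$ the function $t_0$ is bounded below and has uniformly bounded derivatives of every order. On that disc set
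\[
H=(B^*B+t_0)^{-1},\quad \tilde H=(BB^*+t_0)^{-1},\quad
U=\tr\log(B^*B+t_0)-\frac{t_0}{\tau},\quad \sigma=\partial\db U .
\]
Differentiation gives
\begin{equation}\label{sigma}
\db U=-\tr BH,\qquad \sigma=t_0\tr H\tilde H+\frac{|\tr BH^2|^2}{\tr H^2}.
\end{equation}
Thus $\sigma$ is bounded above and below. The function $\sigma/\pi$ is the usual deterministic approximation to the eigenvalue density, cf.\ \cite{BCC,MO,Z24}.

Fix a smooth cutoff $0\le\chi_0\le1$ supported in this disc and equal to $1$ near $z_0$, and put
\[
Q(z)=\sigma(z_0)|z-z_0|^2+\frac1\pi\int\chi_0(u)\big(\sigma(u)-\sigma(z_0)\big)\log|z-u|^2\,\dd^2u .
\]
Then $\partial\db Q$ is bounded above and below on $\C$, and equals $\sigma$ near $z_0$. Let $P$ be the orthogonal projection of $L^2(\C)$ onto its elements of the form $fe^{-NQ/2}$ with $f$ entire. Let $\mathcal D_N$ be the determinantal process with kernel $P$. Denote by $d_s$ the total variation distance between the laws of two point processes restricted to $\{|z-z_0|<s\}$.

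\begin{theorem}\label{main}
Assume \eqref{bulk} and fix $0<\varepsilon<1/10$. Then
\[
d_s(\Xi_N,\mathcal D_N)=O(N^{-\varepsilon/3})
\]
in each of the following cases:
\begin{itemize}
\item[\rm(a)] $s\le N^{-1/4-\varepsilon}$;
\item[\rm(b)] $s\le N^{-\varepsilon}$, and $\|A-a\|\le\sqrt\tau/200$ for some $a\in\C$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{profile}
Assume \eqref{bulk}, and let $\mathcal G_N$ be the Ginibre process scaled to intensity $N\sigma(z_0)/\pi$. For every $\varepsilon>0$, uniformly in $0<s\le N^{-1/4-\varepsilon}$,
\[
d_s(\Xi_N,\mathcal G_N)=\erf\Big(\frac{|\nabla\sigma(z_0)|\,Ns^3}{8\sqrt3}\Big)+o(1).
\]
If $|\nabla\sigma(z_0)|$ is bounded below, this holds uniformly in all $s>0$. The distance then tends to $0$ if and only if $Ns^2=o(N^{1/3})$, and it tends to $1$ if $Ns^2/N^{1/3}\to\infty$.
\end{theorem}

\begin{remark}
Every mean and bulk point considered in \cite{Z24} satisfies \eqref{bulk}, and $\sigma(z_0)$ equals the scaling constant $t_0P_1+|P_0|^2/P_1$ of that paper up to $O(N^{-1})$. For example, let $\tau=1$ and let $A$ be normal with eigenvalues $\pm a$, $a>0$, each of multiplicity $N/2+O(1)$. This model goes back to \cite{FZ}. In the bulk,
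\[
\sigma=1-\frac{2a^2}{r(1+r)}+O(N^{-1}),\qquad r=\sqrt{1+16a^2(\re z)^2},
\]
and the expansion may be differentiated. Hence the threshold is $N^{1/3}$ at every bulk point off the imaginary axis. At such points Lemma \ref{sphere}(iii) also shows that the error $O(N^{-1/2})$ in \cite{Z24} is optimal. For $a\le1/200$, a disc with $N^{0.99}$ eigenvalues there is asymptotically indistinguishable from $\mathcal D_N$ and asymptotically singular to $\mathcal G_N$.
\end{remark}

\begin{remark}
The exponent in Theorem \ref{main}(b) is the largest possible, since there are only $N$ eigenvalues. We do not know whether (b) holds for all bounded means, and we claim nothing about $\mathcal D_N$ on discs of fixed radius.
\end{remark}

\begin{remark}
The integral formulas of Section \ref{variables} are those underlying \cite{LZ22,MO,Z24}. It is classical that the Ginibre ensemble describes a filled lowest Landau level, see \cite{BF}. Here we attach a fermionic state to a process that is not determinantal, and show that it almost fills that level. A transition with an error-function profile, at the same ratio $n^3/N$, is known between $n\times n$ Wishart and GOE matrices \cite{RR}.
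\end{remark}

\section{Integral representation and reduction}

\subsection{Notation}
By scaling and translation we take $\tau=1$ and $z_0=0$. Write $\D_s=\{|z|<s\}$. Let $\Delta_n$ be the Vandermonde determinant, $\|\cdot\|_{\rm HS}$ the Hilbert--Schmidt norm, and $\Pi_W$ the orthogonal projection onto a subspace $W$. Constants $c,C$ do not depend on $N$. The exponent $\gamma>0$ is arbitrarily small and may change from line to line. A quantity is \emph{negligible} if it is $O(N^{-K})$ for every $K$.

We treat the two cases of Theorem \ref{main} together by setting
\[
\text{(a)}\quad \kappa=\tfrac14,\ \ \rho=N^{-1/4};\qquad\qquad
\text{(b)}\quad \kappa=0,\ \ \rho\text{ a small constant}.
\]
Let $\mathcal F$ be the $\sigma$-field generated by $\Xi_N\cap\D_\rho$.

\subsection{Matrix variables}\label{variables}
By the Schur decomposition, the eigenvalues in uniformly random order have density
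\begin{equation}\label{schur}
c_N|\Delta_N|^2\int_{\mathcal U(N)}\exp\Big(-N\sum_j|z_j-(V^*AV)_{jj}|^2-N\sum_{i>j}|(V^*AV)_{ij}|^2\Big)\dd V .
\end{equation}
The first column of $V$ is a unit eigenvector for $z_1$.

For a unit vector $v$, let $B_v$ be the compression of $B=A-z$ to $v^\perp$. Put $Y_v=B_v+G'$, where $G'$ is a Gaussian matrix on $v^\perp$ with entries of variance $1/N$. One step of the Schur decomposition (see \cite[Section 4]{MO}) gives, for the eigenvalues $z_j$ and eigenvectors $v_j$ of $X$,
\begin{equation}\label{palm}
\E\sum_j\phi\big(z_j,v_j,\Xi_N\setminus\{z_j\}\big)
=\Big(\frac N\pi\Big)^N\!\iint e^{-N\|Bv\|^2}\,
\E\big[|\det Y_v|^2\phi(z,v,z+\spec Y_v)\big]\,\dd v\,\dd^2z .
\end{equation}
Here $\dd v$ is the invariant measure on $\C{\rm P}^{N-1}$ of mass $\pi^{N-1}/(N-1)!$. For fixed $z$, the measure on $(v,Y_v)$ in \eqref{palm} has total mass $R_1(z)$, the one-point function. Its normalization is the Palm measure $\mathbb P_z$, with expectation $\E_z$. Put
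\[
Z(v)=\E|\det Y_v|^2,\qquad \xi=v^*Bv-\tr BH,
\]
and let $\nu$ be the probability measure proportional to $e^{-N\|Bv\|^2}\dd v$.

Let $Y=B+G$ have size at most $N$, with Gaussian entries of variance $1/N$. The duality formula for characteristic polynomials \cite{Gr,LZ22} states that
\begin{equation}\label{dual}
\E|\det Y|^{2k}=c_kN^{k^2}\int_{\mathbb R_+^k}\Delta_k(t)^2\prod_{i=1}^ke^{-Nt_i}\det(B^*B+t_i)\,\dd t_i ,\qquad c_1=1 .
\end{equation}
After normalization, $e^{-Nt}\det(B^*B+t)$ is a mixture of Gamma densities with rate $N$ and shape at most $N+1$, so its moments are bounded. Hence
\begin{equation}\label{moments}
\E|\det Y|^{2k}\le C_kN^{k^2}\big(\E|\det Y|^2\big)^k .
\end{equation}
For size $N$ we also use \cite[Lemma 3.3 and Theorem 1.5]{BKMS}. If $\lambda_j$ and $\mathsf P_j$ are the eigenvalues and spectral projections of $Y$, then
\begin{equation}\label{bkms}
\mathbb P\big(s_{\min}(Y)^2<x\big)\le N^2x,\qquad
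\E\sum_{|\lambda_j|<r}\|\mathsf P_j\|^2\le N^2r^2 .
\end{equation}

\subsection{Sketch of the proof for Theorem \ref{main}}
The first ingredient is a general criterion. A process is close to $\mathcal D_N$ if it has nearly the right mean density and each point feels nearly the right force.

\begin{proposition}\label{criterion}
Fix $0<\eta\le1$ and a smooth $\chi:\C\to[0,1]$ equal to $1$ on $\D_{1+\eta/5}$ and supported in $\D_{1+2\eta/5}$. Let $N^{-4/9}\le s\le1$ and $D'=\D_{(1+\eta)s}$. Let $\Xi$ be a process of at most $N$ points in an open set $\Omega\supset D'$, whose law on the event of having $n$ points has density $|\Delta_n|^2q_n$. Assume that each $q_n$ is symmetric, and is either zero or smooth and positive on $\Omega^n$. Suppose that for $z_1\in D'$
\begin{equation}\label{force}
\db_{z_1}\log q_n=-N\db Q(z_1)+\overline{h(z_1)}+\mathcal R(z_1,\Xi),
\end{equation}
where $h$ is holomorphic on $D'$ and depends only on $\Xi\setminus D'$. Put
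\[
\mathcal E=\frac1N\E\sum_{z\in\Xi\cap D'}|\mathcal R(z,\Xi)|^2,\qquad
\mathcal M=\Big|\E\sum_{z\in\Xi}\chi(z/s)-\frac N\pi\int\chi(z/s)\,\partial\db Q\,\dd^2z\Big| .
\]
Then $d_s(\Xi,\mathcal D_N)\le C(\mathcal E^{1/2}+\mathcal M+s^2)^{1/2}$.
\end{proposition}

For $\Xi_N$, formula \eqref{schur} shows that the main part of $\mathcal R$ is $N\E_z[\xi\mid\mathcal F]$. The variable $\xi$ has size $N^{-1/2}$, which would contribute a constant to $\mathcal E$ for each point. The second ingredient says that almost all of this fluctuation is invisible to the eigenvalues.

\begin{proposition}\label{decouple}
In both cases, uniformly for $|z|\le\rho/4$,
\[
\big\|\E_z[\xi\mid\mathcal F]\big\|_{L^2(\mathbb P_z)}\le CN^{-1+\kappa+\gamma}.
\]
\end{proposition}

Together with a bound on the force exerted by the eigenvalues outside $\D_\rho$, this gives $\mathcal E\le Cs^2N^{2\kappa+\gamma}$, which proves the theorem.

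\subsection{Auxiliary lemmas}
Both lemmas hold uniformly for $|z|\le c$.

\begin{lemma}\label{logdet}
The field $\mathcal L(z)=\log|\det(X-z)|^2-NU(z)$ satisfies $\|\mathcal L(z)\|_{L^p}\le C_p\log N$ for every $p<\infty$.
\end{lemma}

\begin{proof}
Let $Y=X-z$ and $\Lambda(t)=\tr\log(B^*B+t)-t$. The maximum of $\Lambda$ is $\Lambda(t_0)=U$. Formula \eqref{dual} gives $\E e^{\mathcal L}\le CN$, which controls the upper tail.

For $\theta>0$, write the inverse determinant as a Gaussian integral over $x\in\C^N$, average over $G$, and substitute $y=x/\sqrt{1+|x|^2}$. This gives
\[
\E\det(Y^*Y+\theta)^{-1}=\Big(\frac N\pi\Big)^N\int_{|y|<1}(1+|x|^2)e^{-N\theta|x|^2}e^{-N\|By\|^2}\dd y\le(1+\theta^{-1})e^{-NU},
\]
where we inserted the factor $e^{Nt_0(1-|y|^2)}\ge1$. If $s_{\min}(Y)^2\ge N\theta$, then $\det(Y^*Y+\theta)\le e|\det Y|^2$. Take $\theta=e^{-u/2}$. By Markov's inequality and \eqref{bkms}, $\mathbb P(\mathcal L\le-u)\le CN^3e^{-u/2}$ for $u\ge0$.
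\end{proof}

\begin{lemma}\label{sphere}
Let $M$ be deterministic with $\|M\|\le C$.
\begin{itemize}
\item[\rm(i)] $\|v^*Mv-\tr MH\|_{L^p(\nu)}\le C_pN^{-1/2}$ for every $p<\infty$.
\item[\rm(ii)] There are a matrix $L$ with $\|L\|\le C$ and a function $e$ with $\|e\|_{L^2(\nu)}\le C/N$ such that, for every smooth $\phi$ on $\C{\rm P}^{N-1}$,
\[
\E_\nu\big[(v^*Mv-\tr MH)\phi\big]=\E_\nu[e\phi]+N^{-1}\E_\nu\big[\partial_\zeta\phi(e^{\zeta L}v)\big|_{\zeta=0}\big].
\]
\item[\rm(iii)] $c\le Z(v)/\E_\nu Z\le C$ for all $v$, and $R_1(z)=N\sigma(z)/\pi+O(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $x$ be a complex Gaussian vector with covariance $H'/N$, where $c\le H'\le C$. The density of $|x|^2$ at $1$ is
\[
\varphi(H')=\frac N{2\pi}\int_{\mathbb R}e^{-iN\theta}\det(1-i\theta H')^{-1}\dd\theta .
\]
The integrand is bounded by $(1+c\theta^2)^{-N/2}$, so $\varphi(H')\le C\sqrt N$. Since $\tr H=1$, Laplace's method gives
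\begin{equation}\label{lclt}
\varphi(H)=\big(N/(2\pi\tr H^2)\big)^{1/2}\big(1+O(N^{-1})\big).
\end{equation}
For $H'=H$, conditioning on $|x|=1$ yields $\nu$. We may assume that $M$ is Hermitian. With $H'^{-1}=H^{-1}\mp M/\sqrt N$ we obtain
\[
\E_\nu e^{\pm\sqrt Nv^*Mv}=\frac{\det H'}{\det H}\,\frac{\varphi(H')}{\varphi(H)}\le Ce^{\pm\sqrt N\tr MH}.
\]

(ii) Put $L=H(M-\beta)$, where $\beta=\tr MH^2/\tr H^2$. The projective map induced by $e^{\zeta L}$ has Jacobian $|\det e^{\zeta L}|^2\|e^{\zeta L}v\|^{-2N}$. Make this change of variables in $\int\phi\,e^{-N\|Bv\|^2}\dd v$ and apply $\partial_\zeta$ at $0$. Since $B^*BL=M-\beta-t_0L$, we get the stated identity with
\[
e(v)=(v^*H^{-1}v-1)\,v^*Lv .
\]
As $\tr LH=0$, both factors are $O(N^{-1/2})$ in $L^4(\nu)$ by (i).

(iii) Let $H_t,\tilde H_t$ denote $H,\tilde H$ with $t$ in place of $t_0$. Jacobi's identity for complementary minors of $\left[\begin{smallmatrix}\sqrt t&B\\-B^*&\sqrt t\end{smallmatrix}\right]$ gives
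\[
\det(B_v^*B_v+t)=\det(B^*B+t)\,S_t(v),\qquad S_t(v)=t\,(v^*H_tv)(v^*\tilde H_tv)+|v^*BH_tv|^2 .
\]
Near $t_0$, the function $S_t(v)$ is bounded above and below and has bounded $t$-derivatives. By \eqref{dual}, $Z(v)=N\int_0^\infty e^{N\Lambda(t)}S_t(v)\dd t$. The integrand is log-concave, so the range $|t-t_0|>t_0/2$ contributes an exponentially small fraction. Thus, uniformly in $v$,
\begin{equation}\label{Zv}
Z(v)=(2\pi N/\tr H^2)^{1/2}e^{NU}\big(S_{t_0}(v)+O(N^{-1})\big).
\end{equation}
Taking $\phi=1$ in (ii) shows that $\E_\nu v^*Mv=\tr MH+O(N^{-1})$. With (i) and \eqref{sigma}, this gives $\E_\nu S_{t_0}=\sigma\tr H^2+O(N^{-1})$. Polar coordinates and \eqref{palm} give $R_1=\pi^{-1}\varphi(H)e^{-NU}\E_\nu Z$. Now use \eqref{lclt} and \eqref{Zv}.
\end{proof}

\section{Proofs of Propositions \ref{criterion}, \ref{decouple} and Theorems \ref{main}, \ref{profile}}

\subsection{Proof of Proposition \ref{criterion}}
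We may assume $\mathcal E\le1$. Write $D_j=\D_{(1+j\eta/5)s}$, so that $D_5=D'$. Put $P^\perp=1-P$ and $\mathsf D=\db+\frac N2\db Q$. We use three standard facts:
\begin{equation}\label{bergman}
\begin{gathered}
|P(z,u)|\le CNe^{-c\sqrt N|z-u|},\qquad P(z,z)=\frac N\pi\partial\db Q(z)+O(1)\quad(|z|\le2),\\
\|P^\perp\phi\|\le CN^{-1/2}\|\mathsf D\phi\|\qquad(\phi,\mathsf D\phi\in L^2).
\end{gathered}
\end{equation}
They are the decay of the Bergman kernel \cite{Ch}, its diagonal expansion \cite{BBS}, and H\"ormander's estimate \cite{Ho}. The constants depend only on a lower bound for $\partial\db Q$ and on bounds for finitely many of its derivatives.

\medskip\noindent{\bf Step 1: A fermionic state.}
Let $\mathsf h$ be the primitive of $h$ that vanishes at $0$. On $\Omega^n$ put
\[
\psi_n=\Delta_n\sqrt{q_n}\,\exp\Big(i\sum_{z_j\in D'}\operatorname{Im}\mathsf h(z_j)\Big),
\]
and extend by zero. Then $\psi=(\psi_n)_{n\le N}$ is a unit vector in the antisymmetric Fock space over $L^2(\C)$, and $|\psi|^2$ is the law of $\Xi$. By \eqref{force}, $\mathsf D_{z_1}\psi_n=\frac12\mathcal R\psi_n$ for $z_1\in D'$.

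Let $\Gamma$ be the one-particle density matrix of $\psi$. For a bounded operator $S$ on $L^2(\C)$,
\[
\|S\Gamma^{1/2}\|_{\rm HS}^2=\sum_nn\|(S\otimes1)\psi_n\|^2 .
\]
We have $\Tr\Gamma\le N$, and antisymmetry gives the Pauli principle $0\le\Gamma\le1$.

\medskip\noindent{\bf Step 2: Few particles lie outside the range of $P$.}
Let $w$ be a bounded real function with Lipschitz constant $c_1\sqrt N$, where $c_1$ is small, and let $u=P^\perp\phi$. By \eqref{bergman} and the Schur test,
\[
\|P^\perp e^wu\|\le CN^{-1/2}\|e^w\mathsf D\phi\|+Cc_1\|e^wu\|,\qquad
\|Pe^wu\|=\|(P-e^wPe^{-w})e^wu\|\le Cc_1\|e^wu\| .
\]
Hence $\|e^wP^\perp\phi\|\le CN^{-1/2}\|e^w\mathsf D\phi\|$.

Take $w=-c_1\sqrt N\min(\operatorname{dist}(\cdot,D_3),1)$. Let $\phi$ be $\psi_n(\cdot,z_2,\dots,z_n)$ multiplied by a cutoff equal to $1$ on $D_4$ and supported in $D_5$. The errors caused by the cutoff are negligible, because $\sqrt Ns\ge N^{1/18}$. Integrating over the other variables and summing over $n$, we get
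\begin{equation}\label{alpha}
\alpha:=\|1_{D_3}P^\perp\Gamma^{1/2}\|_{\rm HS}\le C\mathcal E^{1/2}+\text{negligible}.
\end{equation}

\medskip\noindent{\bf Step 3: Few states in the range of $P$ are empty.}
Let $\chi_s=\chi(\cdot/s)$. The kernel bound gives $\|[P,\chi_s]\|_{\rm HS}^2\le C\int|\nabla\chi|^2$. Moreover, $P\chi_sP^\perp=[P,\chi_s]P^\perp$ differs negligibly in norm from $[P,\chi_s]1_{D_3}P^\perp$. Since $\Gamma\le1$, it follows that $|\Tr\Gamma P\chi_sP^\perp|\le C\alpha+\text{negligible}$. Also $\Tr\Gamma P^\perp\chi_sP^\perp\le\alpha^2$. Finally, $\Tr\Gamma\chi_s=\E\sum\chi_s(z_j)$, so the diagonal estimate gives $|\Tr P\chi_sP-\Tr\Gamma\chi_s|\le\mathcal M+Cs^2$. Therefore
\begin{equation}\label{holes}
\Tr\big((1-\Gamma)P\chi_sP\big)\le C\beta,\qquad \beta:=\mathcal E^{1/2}+\mathcal M+s^2 .
\end{equation}

\medskip\noindent{\bf Step 4: Identification of the law in $D_0$.}
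Let $K_+$ and $K_-$ be the spectral projections of $P1_{D_0}P$ and $P^\perp1_{D_0}P^\perp$ for the interval $(N^{-10},1]$. Then $K_+\le P$, $K_-\le P^\perp$, $\operatorname{rank}K_+\le CN^{11}$, and
\begin{equation}\label{rest}
\|1_{D_0}(1-K_+-K_-)\|\le2N^{-5}.
\end{equation}
We can write $K_+=P1_{D_0}S_+$ and $K_-=P^\perp1_{D_0}S_-$ with $\|S_\pm\|\le N^{10}$. So $\|1_{D_1^c}K_\pm\|$ is negligible. Up to negligible errors, $K_+=K_+\chi_s^{1/2}P$ and $K_-=K_-1_{D_3}P^\perp$. By \eqref{alpha} and \eqref{holes},
\[
\Tr(1-\Gamma)K_++\Tr\Gamma K_-\le C\beta .
\]

The left side equals $\langle\psi,\mathcal N\psi\rangle$, where $\mathcal N$ counts the empty states in $\operatorname{Ran}K_+$ plus the particles in $\operatorname{Ran}K_-$. This operator has spectrum in $\{0,1,2,\dots\}$ and preserves particle number. We may assume that $\beta$ is small. Then $\psi$ is within $C\sqrt\beta$ of a unit vector in $\ker\mathcal N$ with at most $N$ particles. Such a vector has the form
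\[
\psi'=e_1\wedge\dots\wedge e_m\wedge\psi'',
\]
where $(e_j)$ is an orthonormal basis of $\operatorname{Ran}K_+$ and $\psi''$ belongs to the Fock space over $\operatorname{Ran}(1-K_+-K_-)$.

By \eqref{rest}, the projection onto $(K_++K_-)L^2(D_0)$ is within $CN^{-5}$ of $1_{D_0}$. So there is a unitary $\mathcal V$ with $\|\mathcal V-1\|\le CN^{-5}$ and $\mathcal V\operatorname{Ran}(K_++K_-)\supset L^2(D_0)$. Applying $\mathcal V$ to every particle moves both $\psi'$ and $e_1\wedge\dots\wedge e_m$ by $O(N^{-4})$. Afterwards the states making up $\psi''$ vanish on $D_0$ and are orthogonal to the $\mathcal Ve_j$. The two transformed vectors therefore have the same correlation functions in $D_0$, and hence the same law there. Total variation is bounded by the distance between unit vectors. Thus, in $D_0$, $\Xi$ is within $C\sqrt\beta$ of the determinantal process with kernel $K_+$.

Finally, $1_{D_0}K_+1_{D_0}$ is obtained from $1_{D_0}P1_{D_0}$ by deleting its eigenvalues $\mu_j\le N^{-10}$. A determinantal process is a mixture of projection processes in which eigenfunctions are retained independently with probabilities $\mu_j$ \cite{HKPV}. So the deletion costs at most the sum of the deleted $\mu_j$. The min--max principle, applied to entire functions vanishing to order $j$ at $0$, gives $\mu_{j+1}\le e^{CN}4^{-j}$. The sum is therefore $O(N^{-9})$. \qed

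\subsection{Proof of Proposition \ref{decouple}}
The main point is that the local spectrum reacts weakly to a rank-one change of the mean.

\begin{lemma}\label{rankone}
Let $Y=B+G$ be $N\times N$, where $B$ satisfies \eqref{bulk} at $0$. Let $F$ be a smooth symmetric function on $\C^N$ with $|F|\le1$. In case {\rm(a)}, assume that $|\nabla_jF|\le N^6$ and that $\nabla_jF=0$ wherever $|\lambda_j|\ge4\rho$. In case {\rm(b)}, assume that $B$ is within $1/180$ of a scalar matrix. Put
\[
Z=\E|\det Y|^2,\qquad \Psi(Y)=Z^{-1}|\det Y|^2F(\spec Y),\qquad \|\Theta\|_*^2=Z^{-1}\E|\det Y|^2|\Theta|^2 .
\]
Then, for deterministic unit vectors $a,b$,
\[
\Big|\frac{\dd}{\dd t}\E\Psi(Y+tab^*)\Big|_{t=0}\Big|\le CN^{\kappa+\gamma}\|F\|_*+CN^{-10}.
\]
\end{lemma}

\begin{proof}
Interpolate the weight $|\det Y|^2/Z$ between $L^1$ and $L^2$ using \eqref{moments}. By H\"older's inequality, for each $\gamma$ there is $p$ such that
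\begin{equation}\label{tilt}
\|\Theta\|_*\le CN^\gamma\|\Theta\|_{L^p}\quad\text{for every random variable }\Theta.
\end{equation}

\noindent{\bf Step 1: Case (b).}
We use a perturbative Schwinger--Dyson argument in the spirit of \cite{CGM}. Add a scalar to $Y$ to obtain $Y_0=A_0+G$ with $\|A_0\|\le1/180$. Let $\mathcal I$ be the $\sigma$-field of events invariant under unitary conjugation of $Y_0$. The derivative in question is $2N\E[\Psi\re a^*Gb]$, and $\Psi$ is $\mathcal I$-measurable. By \eqref{tilt} it suffices to prove
\begin{equation}\label{goalb}
\big\|\E[a^*Gb\mid\mathcal I]\big\|_{L^p}\le C_p/N .
\end{equation}

Condition on the event $\{\|Y_0\|\le3\}\in\mathcal I$, whose complement has probability at most $Ce^{-cN}$. Let $w$ be a word in $Y_0,Y_0^*,A_0,A_0^*$, and put $J=[Y_0,A_0^*]+[Y_0^*,A_0]$. Conjugation preserves Lebesgue measure, and the logarithmic derivative of the density along a generator $E$ is $N\Tr EJ$. The resulting integration by parts formula is linear in $E$, so it holds for the matrix units $E_{ij}$. Apply it to the entry $w_{il}$ and sum over $i$:
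\[
\E\Big[\sum_{w=w'Lw''}\big(\tr(w')\,Lw''-\tr(w'L)\,w''\big)+Jw\ \Big|\ \mathcal I\Big]=0 .
\]
Here $L$ runs over the random letters of $w$. If $w$ begins with a random letter, this reads
\begin{equation}\label{SD}
\E[w\mid\mathcal I]=-\E[Jw\mid\mathcal I]+\sum\pm\E[\tr(w')\,w''\mid\mathcal I].
\end{equation}
The sum is over splittings $w=w'w''$, with at most two terms for each number $j\ge1$ of random letters in $w'$.

Give a word with $j$ random and $k$ deterministic letters the weight $[w]=30^j180^{-k}$, so that $\|w\|\le10^{-j}[w]$. Gaussian concentration, applied to a Lipschitz extension from $\{\|Y_0\|\le3\}$, gives
\[
\|\tr w-\E\tr w\|_{L^p}\le C_p\,j\,10^{-j}[w]/N .
\]
Let $\mathfrak e$ be the supremum of $[w]^{-1}\|\E[a^*wb\mid\mathcal I]-\E a^*wb\|_{L^p}$ over all words and all unit $a,b$. Clearly $\mathfrak e\le2$. Initial deterministic letters can be absorbed into $a$, so only words beginning with a random letter matter. Split $\tr w'$ in \eqref{SD} into its mean and its fluctuation. We obtain
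\[
\mathfrak e\le\Big(4\cdot\frac{30}{180}+2\sum_{j\ge1}10^{-j}\Big)\mathfrak e+\frac{C_p}N=\frac89\,\mathfrak e+\frac{C_p}N .
\]
Taking $w=Y_0$ and removing the conditioning proves \eqref{goalb}.

\medskip\noindent{\bf Step 2: Case (a), replacing $a$ by short vectors.}
The local eigenvalues essentially depend on only about $\sqrt N$ coordinates of the column $Gb$, and $a$ has little weight on these coordinates. This idea is akin to the revealment method of \cite{SS}.

Fix a large integer $K$. Put $M=4K+4$, $\Pi=1-bb^*$ and $G_0=G\Pi$. We construct vectors $y_0,\dots,y_{M-1}$ with $\|y_m\|\le N^{-1/4+\gamma}$, depending only on $G_0$ and on auxiliary independent randomness, with the following property. With probability $1-O(N^{-K})$, for every $|z|\le4\rho$ and every row vector $\ell$,
\begin{equation}\label{short}
\ell(Y-z)\Pi=0\quad\Longrightarrow\quad\Big|\ell a-\sum_{m<M}z^m\ell y_m\Big|\le N^{-K}\|\ell\| .
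\end{equation}

Take $H$ at the point $0$, and let $n=\lceil\log^2N\rceil$. Define
\[
S=\Pi HG_0^*,\quad T=-BS,\quad a_0=a,\quad u_m=\sum_{j<n}T^ja_m,\quad a_{m+1}=Su_m .
\]
Since $(1-T)u_m=a_m-T^na_m$, we have
\begin{equation}\label{rm}
r_m:=a_m-Ya_{m+1}=T^na_m+u_m-G_0HG_0^*u_m .
\end{equation}
If $\ell(Y-z)\Pi=0$, then $\ell Ya_{m+1}=z\ell a_{m+1}$. Hence
\begin{equation}\label{telescope}
\ell a=\sum_{m<M}z^m\ell r_m+z^M\ell a_M .
\end{equation}

Order the vectors $T^ja_m$, $m<M$, $j<n$, lexicographically in $(m,j)$. Each is determined by the action of $G_0^*$ on the earlier ones. Orthonormalize them to $e_1,\dots,e_{Mn}$, choosing any new direction when a vector depends on the earlier ones, and let $\mathcal U$ be the span. By unitary invariance, the vectors $G_0^*e_i$ are independent Gaussians with covariance $\Pi/N$. Given them, $(1-\Pi_{\mathcal U})G_0$ is still a centred Gaussian matrix from $b^\perp$ to $\mathcal U^\perp$ with independent entries of variance $1/N$.

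For a bounded deterministic matrix $O$, concentration of Gaussian quadratic forms gives, outside an event of negligible probability,
\[
\big\|\Pi_{\mathcal U}\big(G_0OG_0^*-\tr O\big)\Pi_{\mathcal U}\big\|\le N^{-1/3}.
\]
Now $\tr H=1$ and $\tr HB^*BH=1-t_0\tr H^2\le1-c_0$. So the bulk assumption gives $\|Tu\|\le(1-c)\|u\|$ for $u\in\mathcal U$, and also $\|Su\|\le C\|u\|$. It follows that $\|a_m\|,\|u_m\|\le C_K$ and that $T^na_m$ is negligible. Thus \eqref{rm} becomes
\begin{equation}\label{fresh}
r_m=-(1-\Pi_{\mathcal U})G_0a_{m+1}+O(N^{-1/3}).
\end{equation}

Let $E_0=\operatorname{span}(a_1,\dots,a_M)$ and $E=E_0+\C b$. Given the vectors $G_0^*e_i$, resample $Gb$ and $(1-\Pi_{\mathcal U})G_0\Pi_{E_0}$ independently. This produces a matrix $\hat Y$ that has the law of $Y$ and agrees with $Y$ on $E^\perp$. Let $\hat\lambda_j$ and $\hat{\mathsf P}_j$ be its eigenvalues and spectral projections. Let $W$ be spanned by the adjoints of its left eigenvectors with $|\hat\lambda_j|\le8\rho$, together with the adjoints of the rows
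\[
e^*\sum_{|\hat\lambda_j|>8\rho}\hat\lambda_j^{-i-1}\hat{\mathsf P}_j,\qquad e\in E,\quad 0\le i<n .
\]
For smooth compactly supported $f$ we have $\sum f(\hat\lambda_j)=\pi^{-1}\int(NU+\mathcal L)\,\partial\db f$, where $\mathcal L$ is the field of Lemma \ref{logdet} for $\hat Y$. Taking for $f$ a bump of width comparable to $\rho$ shows that $\dim W\le C\sqrt N$ outside an event of negligible probability.

Suppose that $|z|\le4\rho$, $\|\ell\|=1$ and $\ell(Y-z)\Pi=0$. Then $\ell(\hat Y-z)=e^*$ for some $e\in E$ with $\|e\|\le\|\hat Y\|+1$. So $\ell\hat{\mathsf P}_j=e^*\hat{\mathsf P}_j/(\hat\lambda_j-z)$ when $|\hat\lambda_j|>8\rho$. Expanding in powers of $z$ in the sum $\ell=\sum_j\ell\hat{\mathsf P}_j$ gives
\[
\|\ell(1-\Pi_W)\|\le\|e\|\,\rho^{-1}2^{-n}\sum_j\|\hat{\mathsf P}_j\| .
\]
By \eqref{bkms}, the right side is negligible with probability $1-O(N^{-K})$.

Given $\hat Y$ and the $G_0^*e_i$, the first term in \eqref{fresh} is centred Gaussian with covariance at most $C_K/N$. Hence $\|\Pi_Wr_m\|\le N^{-1/4+\gamma}$ outside an event of negligible probability. Set $y_m=\Pi_Wr_m$ when this bound holds, and $y_m=0$ otherwise. Then \eqref{telescope} gives \eqref{short}.

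\medskip\noindent{\bf Step 3: Case (a), integration by parts.}
The row $\ell_0=b^*\operatorname{adj}Y$ does not depend on $Gb$, and $\det Y=\ell_0Yb$. Therefore $\E\|\ell_0\|^2\le NZ$. Where the spectrum is simple, the derivative of $\Psi$ in a direction $xb^*$ satisfies
\begin{equation}\label{DPsi}
|\Psi'[xb^*]|\le\frac2Z|\det Y|\,|F|\,|\ell_0x|+\frac{N^6}Z|\det Y|^2\sum_{|\lambda_j|<4\rho}|b^*\mathsf P_jx| .
\end{equation}
By \eqref{moments} and \eqref{bkms}, the supremum of the right side over unit $x$ has $L^{4/3}$ norm at most $N^C$. Matrices with a multiple eigenvalue have real codimension two. So $\Psi$ lies in the Gaussian Sobolev space $W^{1,4/3}$, and the derivative to be estimated is $\E\Psi'[ab^*]$.

Put $y=\sum_{m<M}Y^my_m$ and write $a=y+(a-y)$. With the other variables fixed, $y$ is a polynomial in the standard Gaussian vector $g=\sqrt NGb$. Its derivative in a direction $x$ is
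\[
N^{-1/2}\sum_{m<M}\sum_{i<m}(b^*Y^{m-1-i}y_m)\,Y^ix .
\]
Thus $\|y\|+\|\nabla_gy\|_{\rm HS}\le C_K(1+\|Y\|)^MN^{-1/4+\gamma}$. Let $\delta(y)$ be the Gaussian divergence of $y$ in the variable $g$. Meyer's inequality \cite[Section 1.5]{Nu} bounds $\|\delta(y)\|_{L^p}$ by a dimension-free constant times the $L^p$ norm of $\|y\|+\|\nabla_gy\|_{\rm HS}$. With \eqref{tilt}, this gives
\[
|\E\Psi'[yb^*]|=\sqrt N\,|\E\Psi\delta(y)|\le CN^{1/4+\gamma}\|F\|_* .
\]

For $x=a-y$ we use \eqref{DPsi}. First work on the event where \eqref{short} holds and $\|Y\|\le C$. Since $\ell_0Y\Pi=0$, the case $z=0$ of \eqref{short} gives $|\ell_0x|\le CN^{-1/4+\gamma}\|\ell_0\|$. By Cauchy--Schwarz, the first term of \eqref{DPsi} contributes at most $CN^{1/4+\gamma}\|F\|_*$. Each $b^*\mathsf P_j$ is a left eigenvector, so $b^*\mathsf P_jy=\sum_m\lambda_j^mb^*\mathsf P_jy_m$. By \eqref{short}, $|b^*\mathsf P_jx|\le N^{-K}\|\mathsf P_j\|$, and the second term contributes $O(N^{C-K})$. By H\"older's inequality, the complementary event contributes $O(N^{C-K/8})$. These exponents $C$ do not depend on $K$, so taking $K$ large proves the lemma.
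\end{proof}

\begin{proof}[Proof of Proposition \ref{decouple}]
Regard $F=\overline{\E_z[\xi\mid\mathcal F]}$ as a symmetric function of the eigenvalues $\lambda_j$ of $Y_v$. It is bounded by a constant and depends only on those $\lambda_j$ with $|z+\lambda_j|<\rho$. Let $\tilde F$ be its mollification at scale $N^{-5}$ in each variable. Then $|\nabla_j\tilde F|\le CN^5$, and $\nabla_j\tilde F=0$ for $|\lambda_j|\ge2\rho$.

By \eqref{schur} and \eqref{palm}, the law of $\lambda$ given $v$ is a mixture of probability densities $|\phi_0|^2$ with
\[
\phi_0={\rm const}\cdot\Delta_{N-1}(\lambda)\prod_j\lambda_j\,e^{-N|\lambda_j-\beta_j|^2/2},\qquad \beta_j\in\C .
\]
Each $\phi_0$ is a combination of Hermite functions of total degree at most $N^2$, at scale $N^{-1/2}$. Hence $\|\nabla\phi_0\|^2\le CN^3$. Translating $\lambda$ by a vector of length $N^{-9/2}$ therefore changes its law by $O(N^{-3})$ in total variation. With norms in $L^2(\mathbb P_z)$, we get
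\begin{equation}\label{mollify}
\|F\|^2=\E_z\xi F=\E_z\xi\tilde F+O(N^{-3}),\qquad \|\tilde F\|^2\le\|F\|^2+O(N^{-3}).
\end{equation}

Apply Lemma \ref{sphere}(ii) with $M=B$ and $\phi(v)=\E[|\det Y_v|^2\tilde F]/\E_\nu Z$, so that $\E_\nu\xi\phi=\E_z\xi\tilde F$. When $v$ moves with velocity $x\perp v$, identify the spaces $v^\perp$ by the rotation generated by $xv^*-vx^*$. The derivative of $B_v$ is then the compression of $-Bvx^*-xv^*B$. For bounded $x$ this is a sum of two bounded matrices of rank at most one.

After multiplication by $\sqrt{N/(N-1)}$, the matrix $Y_v$ satisfies the hypotheses of Lemma \ref{rankone} in dimension $N-1$, uniformly in $v$. Indeed, \eqref{bulk} persists with adjusted constants by interlacing, and compression does not increase the distance to the scalars. Using also Lemma \ref{sphere}(iii), we obtain
\[
|\E_z\xi\tilde F|\le CN^{-1+\kappa+\gamma}\|\tilde F\|+CN^{-11}.
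\]
Together with \eqref{mollify}, this gives $\|F\|\le CN^{-1+\kappa+\gamma}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Since $d_s$ increases with $s$, we may take $s$ to be a constant multiple of $N^{-\kappa-\varepsilon}$. We apply Proposition \ref{criterion} to $\Xi_N\cap\D_\rho$ with $\eta=1$. The functions $q_n$ come from integrating \eqref{schur} over $N-n$ points outside $\D_\rho$, so they are smooth and positive. Differentiating under the integral and using \eqref{sigma}, we find at $z_1=z$
\begin{equation}\label{score}
\db_{z_1}\log q_n=-N\db U(z)+\E_z\Big[N\xi+\sum_{|z_j|\ge\rho}\frac1{\bar z-\bar z_j}\ \Big|\ \mathcal F\Big].
\end{equation}

Let $\theta$ be a smooth cutoff at scale $\rho$, equal to $1$ on $\D_{\rho/2}$ and supported in $\D_\rho$. For $|z|\le\rho/4$ put $k_z(u)=(1-\theta(u))/(\bar z-\bar u)$. This function vanishes at infinity, and $\partial\db k_z$ is supported in $\rho/2\le|u|\le\rho$ and bounded by $C\rho^{-3}$. Thus $k_z$ is the logarithmic potential of its Laplacian, and
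\[
\sum_{|z_j|\ge\rho}\frac1{\bar z-\bar z_j}
=-\sum_{|z_j|<\rho}k_z(z_j)+\frac N\pi\int U\,\partial\db k_z+\frac1\pi\int\mathcal L\,\partial\db k_z .
\]
The first two terms on the right are antiholomorphic in $z$, and involve only eigenvalues in $\D_\rho\setminus\D_{\rho/2}$. The function $\db(U-Q)$ is also antiholomorphic. So \eqref{score} has the form \eqref{force}, with
\[
|\mathcal R|\le N\big|\E_z[\xi\mid\mathcal F]\big|+\E[\Theta\mid\mathcal F],\qquad \Theta=C\rho^{-3}\int_{\D_\rho}|\mathcal L| .
\]

By Lemma \ref{logdet}, $\|\Theta\|_{L^p}\le C_pN^\kappa\log N$ for all $p$. The disc $D'$ contains at most $N$ eigenvalues, and $O(Ns^2)$ on average by Lemma \ref{sphere}(iii). Proposition \ref{decouple} now gives
\[
\mathcal E\le Cs^2N^{2\kappa+\gamma}\le CN^{-2\varepsilon+\gamma}.
\]
Lemma \ref{sphere}(iii) also gives $\mathcal M\le Cs^2$. By Proposition \ref{criterion}, $d_s(\Xi_N,\mathcal D_N)\le CN^{-\varepsilon/2+\gamma}$. \qed

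\subsection{Proof of Theorem \ref{profile}}
\noindent{\bf Step 1: Reductions.}
By Theorem \ref{main}(a), we may replace $\Xi_N$ by $\mathcal D_N$. Rotate so that $\partial\sigma(0)\ge0$, and put $\sigma_0=\sigma(0)$ and
\[
\lambda_N=Ns^3\partial\sigma(0)=\tfrac12Ns^3|\nabla\sigma(0)| .
\]
It suffices to prove that $d_s(\mathcal D_N,\mathcal G_N)\to\erf(\lambda/(4\sqrt3))$ whenever $s\ge N^{-2/5}$, $Ns^4\to0$ and $\lambda_N\to\lambda<\infty$. All the assertions then follow by passing to subsequences and using monotonicity in $s$. For the same reason, after changing $s$ by a factor $1+o(1)$, we may assume that $m=9N\sigma_0s^2$ is an integer.

For real $f\in C_c^\infty(\D_2)$, let $\mathcal G^f$ be the $m$-point process with density proportional to
\[
|\Delta_m|^2\prod_je^{-\Phi(z_j)},\qquad \Phi(z)=N\sigma_0|z|^2-f(z/s).
\]
Thus $\mathcal G^0$ is a finite Ginibre ensemble filling $\D_{3s}$. Put
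\[
X_f=\sum_jf(z_j/s)-\frac{N\sigma_0s^2}\pi\int f,\qquad \langle f,g\rangle=\frac1{4\pi}\int\nabla f\cdot\nabla g .
\]
The central limit theorem of Rider and Vir\'ag \cite{RV}, in its Laplace transform form \cite{AHM,LS}, states that $\E e^{X_f}\to e^{\langle f,f\rangle/2}$ under $\mathcal G^0$ for every such $f$. Consequently, under $\mathcal G^f$, the variable $X_g$ converges with all moments to a Gaussian with mean $\langle f,g\rangle$ and variance $\langle g,g\rangle$.

\medskip\noindent{\bf Step 2: Comparison with a tilted Ginibre ensemble.}
Let $f(u)=\lambda(1-|u|^2)\re u$ on $\D_{1+\eta}$ for some $0<\eta<1$. There $\partial\db f=-2\lambda\re u$. Taylor's formula for $\sigma$ gives $\partial\db(NQ-\Phi)=o(s^{-2})$ on $D'$. Subtracting a Cauchy transform, we see that $\db(NQ-\Phi)$ is an antiholomorphic function plus $o(s^{-1})$. Hence $\mathcal G^f$ satisfies \eqref{force} with $\mathcal E=o(m/(Ns^2))=o(1)$.

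Since $\langle f,\chi\rangle=(2\lambda/\pi)\int\chi\re u$, the convergence of $\E X_\chi$ gives $\mathcal M=o(1)$. Proposition \ref{criterion} yields $d_s(\mathcal G^f,\mathcal D_N)\to0$. The same argument with $Q=\sigma_0|z|^2$ and $f=0$ yields $d_s(\mathcal G^0,\mathcal G_N)\to0$.

\medskip\noindent{\bf Step 3: Matching bounds.}
Let $f_*(u)=\lambda(1-|u|^2)_+\re u$. Integration by parts gives
\[
\langle f_*,f_*\rangle=\frac{2\lambda^2}\pi\int_{\D_1}(1-|u|^2)(\re u)^2\,\dd^2u=\frac{\lambda^2}6 .
\]
The likelihood ratio of $\mathcal G^f$ to $\mathcal G^0$ is $e^{X_f}/\E e^{X_f}$. Therefore
\[
\limsup d_s(\mathcal D_N,\mathcal G_N)\le\lim\frac12\E\Big|\frac{e^{X_f}}{\E e^{X_f}}-1\Big|=\erf\sqrt{\langle f,f\rangle/8}.
\]
Since $f$ vanishes on the unit circle, cutting it off in a thin annulus makes $\langle f,f\rangle$ arbitrarily close to $\lambda^2/6$.

Conversely, for nonzero $g\in C_c^\infty(\D_1)$ the statistic $X_g$ depends only on the points in $\D_s$. Testing whether it exceeds $\langle f_*,g\rangle/2$ gives
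\[
\liminf d_s(\mathcal D_N,\mathcal G_N)\ge\erf\frac{|\langle f_*,g\rangle|}{\sqrt{8\langle g,g\rangle}} .
\]
Let $g\to f_*$ in $H_0^1(\D_1)$; when $\lambda=0$ no lower bound is needed. Both bounds become $\erf(\lambda/(4\sqrt3))$, as required. \qed

\end{document}
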